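# A Short Proof of the Hopf Threshold in Homeostatically Regulated Wilson–Cowan Networks with Equal Row Sums and Real Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeostatic inhibition holds a neural population at a target rate only while excitation is sufficiently weak. Nicola, Hellyer, Campbell and Clopath located the Hopf bifurcation at which this control fails in a Wilson–Cowan model. Here we give a shorter proof of their result. One factorization of a cubic gives the threshold, the stability on each side of it, and the transversal crossing. The same threshold holds for every network with nonnegative coupling, equal row sums and real spectrum. The threshold requires one inequality between the sigmoid and the set point, which the logistic function always satisfies. For the logistic function, an exact energy identity shows that the bifurcation is supercritical when the excitatory-to-inhibitory weight is zero, and hence also when it is small. This identity replaces the normal-form calculation.

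## 1 Introduction

Neural circuits must avoid both runaway activity and silence. One proposed safeguard is inhibitory plasticity, which strengthens inhibition whenever excitatory activity exceeds a set point [Vogels et al., 2011]. Large networks of Wilson–Cowan populations [Wilson and Cowan, 1972] can nevertheless show rich spontaneous activity under this rule [Hellyer et al., 2016].

Nicola et al. [2018] studied a smooth version of this model without noise or delays. Their findings on chaos and mixed-mode oscillations are numerical. Their main analytical result is an explicit Hopf curve for a single node, together with its extension to coupled nodes. They substitute $\lambda=i\omega$ into the characteristic polynomial, solve for two candidate branches, and test each branch for a real frequency. Coupled systems are handled case by case, using the Routh–Hurwitz criterion, Schur complements and a rank-one determinant formula. Supercriticality at zero excitatory-to-inhibitory weight comes from a third-order expansion and the formula for the first Lyapunov coefficient.

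Later work decomposed the network along the eigenvectors of a diagonalizable coupling matrix [Nicola and Campbell, 2020]. The closest treatment to ours is that of Al-Darabsah et al. [2023], whose main subject is delay. For the logistic model without delay, they prove stability at weak coupling. For real eigenvalues, they also show that the curves of imaginary roots are unique, bounded and ordered. They obtain these curves from a quartic equation for the frequency, and they check the Hopf bifurcations numerically.

In this work, we recover these conclusions by following the damping of the oscillation instead of solving for its frequency. The linear damping has the sign of a quadratic, and three values of that quadratic locate the threshold. The nonlinear damping is read off from an energy function.

The general tools are classical. Identity (7) below is the cubic case of the formula of Orlando [1911], and detecting Hopf points through a Hurwitz determinant is the idea of Liu [1994]. The decomposition into modes follows Pecora and Carroll [1998], in the triangular form used by Fax and Murray [2004]. We prove what we need of each. Our contribution is the short route through them, together with the energy identity for this model.

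## 2 Materials and Methods

For $k=1,\dots,N$, the excitatory activity, inhibitory activity and inhibitory weight obey

$$
\begin{aligned}
\tau_1E_k'&=-E_k+\phi\Big(W^E\sum_jL_{kj}E_j-W^I_kI_k\Big),\\
I_k'&=-I_k+\phi(\theta E_k),\\
\tau_2{W^I_k}'&=I_k(E_k-p).
\end{aligned}\tag{1}
$$

Here $\tau_1,\tau_2>0$, $\theta\ge0$ and $0<p<1$. The sigmoid $\phi$ is smooth, with $\phi'>0$ and range $(0,1)$. The main example is the logistic function $\phi(x)=1/(1+e^{-ax})$ with $a>0$.

The matrix $L$ has nonnegative entries, and each of its rows sums to one. The single node is $L=(1)$. The mean-field network has zero diagonal and all other entries equal to $1/(N-1)$. The dual node is the mean-field network with $N=2$.

Write

$$s=\phi'(\phi^{-1}(p)),\qquad q=\phi^{-1}(p)/p.$$

At an equilibrium $I_k=\phi(\theta E_k)>0$, which forces $E_k=p$. The equilibrium is therefore unique, and every node has

$$\overline E=p,\qquad \overline I=\phi(\theta p),\qquad \overline{W^I}=p(W^E-q)/\overline I.$$

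As in Nicola et al. [2018], the weights $W^E$ and $\overline{W^I}$ must be positive, so **we assume $W^E>\max(0,q)$ throughout**. We use their constants

$$\kappa=\frac{p\theta\phi'(\theta p)}{\phi(\theta p)}\ge0,\qquad D=\frac{s\overline I^{\,2}}{\tau_1\tau_2}>0,\qquad F=\frac{1-sq}{\tau_1}.$$

With $b=D+\kappa F+1-\kappa$, their Hopf curve is

$$W^E_{Hopf}=\frac{1-\tau_1\mu_+}{s},\qquad \mu_+=\frac{-b+\sqrt{b^2-4\kappa(1-\kappa)F}}{2(1-\kappa)}.\tag{2}$$

When $\kappa=1$ we set $\mu_+=-F/(F+D)$. Finally, define

$$P_\mu(\lambda)=\lambda(\lambda+1)(\lambda+\mu)+B\lambda+D(\lambda+1),\qquad B=\frac{\kappa s(W^E-q)}{\tau_1}\ge0.\tag{3}$$

We call this cubic *stable* if all its roots have negative real part, and *unstable* if some root has positive real part. We call it *critical* if it has one negative root and a nonzero imaginary pair.

Nicola et al. state their result in running text, in Sections 3.1, 4, 5.1, S1 and S2. We collect it here, together with the refinements that our proof supplies.

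**Theorem.**

**(a) Single node.** *Let $F>0$. The equilibrium is asymptotically stable for $W^E<W^E_{Hopf}$ and unstable for $W^E>W^E_{Hopf}$. At the threshold, one eigenvalue is negative and a pair $\pm i\omega$, with $\omega^2=D/(1+\mu_+)$, crosses the imaginary axis with positive speed. Moreover,*

$$1/s\le W^E_{Hopf}<(1+\tau_1)/s,$$

*with equality exactly when $\theta=0$. If $x\phi'(x)\to0$ as $x\to\infty$, then $W^E_{Hopf}\to1/s$ as $\theta\to\infty$.*

**(b) Supercriticality.** *For the logistic function, the first Lyapunov coefficient of this bifurcation is negative at $\theta=0$ and for all sufficiently small $\theta>0$.*

**(c) Networks.** *If $L$ has eigenvalues $r_1,\dots,r_N$, the characteristic polynomial at the equilibrium is*

$$\prod_{j=1}^NP_{\mu(r_j)}(\lambda),\qquad \mu(r)=\frac{1-rsW^E}{\tau_1}.\tag{4}$$

*Zero is never a root, and the equilibrium is asymptotically stable when $W^E<1/s$. If all $r_j$ are real and $F>0$, it is asymptotically stable below the single-node threshold (2) and unstable above it. If in addition the eigenvalue $1$ of $L$ is simple, the network has the same Hopf bifurcation as the single node, with synchronous cycles, and (b) applies. This includes the dual node and the mean-field network.*

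**(d) Individual modes.** *The factor belonging to a real $r\le0$ is always stable. The factor belonging to a real $r>0$ with $rsq<1$ passes from stable to unstable through a single transversal crossing. Its threshold is given by (2), with $s,\kappa,F$ replaced by $rs,\ \kappa/r,\ (1-rsq)/\tau_1$ and with $D$ unchanged. This threshold is strictly decreasing in $r$.*

The logistic function always satisfies $F>0$ and $x\phi'(x)\to0$. For other sigmoids, neither condition excludes a case in which the original conclusion holds (Supplementary Section S1). Real spectrum is also assumed in the original derivation of the network Hopf curves. The original restriction $\kappa<1$ is not needed.

Besides the principle of linearized stability, we use only the standard Hopf theorem [Kuznetsov, 2004, Chapters 3 and 5], in the following form. Suppose an equilibrium has a simple pair of eigenvalues $\pm i\omega\ne0$, and all other eigenvalues have negative real part. On a center manifold, the return map to a ray is $\rho\mapsto\rho+\ell\rho^3+O(\rho^4)$, where $\ell$ is a positive multiple of the first Lyapunov coefficient. That coefficient varies continuously along a curve of such equilibria. If it is negative and the pair crosses transversally, the bifurcation is supercritical: a small stable cycle appears on the side where the equilibrium is unstable.

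Section 3 proves (a) and (b), and Section 4 proves (c) and (d).

## 3 Single Node Analysis

### 3.1 Local Analysis

With $\mu=(1-sW^E)/\tau_1$, the Jacobian of the single node is

$$J=\begin{pmatrix}-\mu&-s\overline{W^I}/\tau_1&-s\overline I/\tau_1\\ \theta\phi'(\theta p)&-1&0\\ \overline I/\tau_2&0&0\end{pmatrix},\tag{5}$$

and its characteristic polynomial is $P_\mu$. The next argument uses only that $\mu$ is real, $B\ge0$ and $D>0$.

Since $P_\mu(0)=D>0$, the cubic has a negative root $-\alpha$. Comparing coefficients gives

$$P_\mu(\lambda)=(\lambda+\alpha)\big(\lambda^2+\gamma\lambda+D/\alpha\big),\qquad \alpha+\gamma=1+\mu.\tag{6}$$

The second factor is an oscillator with damping $\gamma$. Thus $P_\mu$ is stable, critical or unstable according as $\gamma$ is positive, zero or negative.

If $\mu\le-1$, then $\gamma<0$. If $\mu>-1$, evaluate (3) and (6) at $\lambda=-1-\mu=-\alpha-\gamma$ to obtain

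$$H:=(1+\mu)(\mu+B)+D\mu=\gamma\,\big[\alpha(1+\mu)+D/\alpha\big].\tag{7}$$

The bracket is positive, so we have the following criterion.

> **Criterion.** For $\mu\le-1$, $P_\mu$ is unstable. For $\mu>-1$, it is stable, critical or unstable according as $H$ is positive, zero or negative.

### 3.2 The Hopf Curve

Now let $W^E$ vary. Then $B=\kappa(F-\mu)$, and the assumption $W^E>q$ reads $\mu<F$. Hence

$$H(\mu)=(1-\kappa)\mu^2+b\mu+\kappa F.$$

For $F>0$, its values at three points are

$$H(-1)=-D<0,\qquad H(0)=\kappa F\ge0,\qquad H(F)=F(1+F+D)>0.$$

Since $H$ has degree at most two, it has exactly one root in $(-1,F)$, and $H'>0$ there. The root with positive derivative is $\mu_+$ in (2). The middle value shows that $-1<\mu_+\le0$, with equality exactly when $\kappa=0$, that is, when $\theta=0$.

As $\mu$ decreases with $W^E$, the criterion gives the threshold and the bounds in (a). The threshold is an allowed weight, because $1/s>\max(0,q)$.

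At $\mu_+$ we have $\gamma=0$, so (6) gives $\alpha=1+\mu_+$ and $\omega^2=D/(1+\mu_+)$. The three roots are simple, so $\alpha$ and $\gamma$ are smooth in $\mu$ nearby. By (7), $d\gamma/d\mu$ has the sign of $H'(\mu_+)>0$. The real part $-\gamma/2$ of the complex pair therefore has positive derivative in $W^E$.

Finally, $H(\mu_+)=0$ gives

$$0\le-D\mu_+=(1+\mu_+)(\mu_++B)\le B\le\kappa(F+1).$$

The constant $D$ increases with $\theta$, and $\kappa\to0$ if $x\phi'(x)\to0$. In that case $\mu_+\to0$ as $\theta\to\infty$. This proves (a).

### 3.3 Supercriticality from an Energy Identity

Let $\phi$ be logistic and $\theta=0$, and take $W^E$ at its threshold value $1/s$. The plane $I=\frac12$ is invariant with transverse eigenvalue $-1$, so it is a center manifold. On this plane, introduce the net input $u$ and write

$$u=W^EE-\tfrac12W^I,\qquad y=u',\qquad g=\phi(u)-p,\qquad \varepsilon=\frac1{4\tau_2}.$$

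The equations become

$$\Big(\tau_1\frac d{dt}+1\Big)(E-p)=g,\qquad y=W^EE'-\varepsilon(E-p).$$

For fixed $u$, the quantity $y$ is affine in $E$ with slope $-W^E/\tau_1-\varepsilon\neq0$. Thus $(u,y)$ are smooth coordinates. Applying $\tau_1\frac d{dt}+1$ to the second equation eliminates $E$:

$$\tau_1y'+y=\frac{\phi'(u)}s\,y-\varepsilon g.$$

The logistic function satisfies $\phi'(u)=a(p+g)(1-p-g)=s+a(1-2p)g-ag^2$. With $c=a(1-2p)/s$, we obtain

$$u'=y,\qquad \tau_1y'=-g\,(\varepsilon-cy)-\frac as\,g^2y.\tag{8}$$

Without its last term, (8) is a Liénard equation whose damping is proportional to its restoring force, a classical separable case. We take the first integral of that equation as the energy:

$$V=\int_{\phi^{-1}(p)}^u(\phi(z)-p)\,dz+\tau_1\int_0^y\frac{z\,dz}{\varepsilon-cz}.$$

Near the equilibrium $\varepsilon-cy>0$, and differentiation along (8) gives the exact identity

$$V'=-\frac as\,\frac{g^2y^2}{\varepsilon-cy}\le0.\tag{9}$$

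The energy is quadratic in the amplitude and its loss is quartic, which fixes the cubic term of the return map. Explicitly, put $\xi=u-\phi^{-1}(p)$, so that $V=s\xi^2/2+\tau_1y^2/(2\varepsilon)$ to leading order. An orbit starting on the ray $y=0$, $\xi>0$ with $V=\rho^2$ returns after time $2\pi/\omega+O(\rho)$, where $\omega^2=s\varepsilon/\tau_1$. During this time,

$$\xi=\sqrt{2/s}\;\rho\cos\omega t+O(\rho^2),\qquad y=-\sqrt{2\varepsilon/\tau_1}\;\rho\sin\omega t+O(\rho^2).$$

Since $g=s\xi+O(\xi^2)$, identity (9) reads $V'=-(a/\tau_1)\rho^4\sin^2 2\omega t+O(\rho^5)$. Integrating over one turn and taking the square root gives

$$\rho\longmapsto\rho-\frac{\pi a}{2\tau_1\omega}\,\rho^3+O(\rho^4).$$

The first Lyapunov coefficient, whose magnitude depends on normalization, is therefore negative for every $p\in(0,1)$. By continuity it remains negative for small $\theta>0$. This proves (b).

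## 4 The Dual-Node and $N$-Node Systems

### 4.1 Local Stability Analysis of Equilibria

Group the variables as $(E,I,W^I)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^N$. The network Jacobian has upper left block $(sW^EL-\mathrm{Id})/\tau_1$. Every other block is the corresponding entry of (5) times the identity.

Choose a complex basis in which $L$ is triangular, and use it in all three groups. After the coordinates are reordered by basis vector, the Jacobian is block triangular. Its diagonal blocks are the matrices (5) with $\mu=\mu(r_j)$. This proves (4). Zero is never a root, since $P_\mu(0)=D$.

If $\operatorname{Re}\mu>0$, then $P_\mu$ is stable, even for complex $\mu$. Indeed, for $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, the expression

$$\frac{P_\mu(\lambda)}{\lambda(\lambda+1)}=\mu+\lambda+\frac B{\lambda+1}+\frac D\lambda$$

has positive real part. This settles every real mode $r\le0$. Because $L$ is nonnegative with row sums one, $|r_j|\le1$, so it also settles all modes when $W^E<1/s$.

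### 4.2 Inheritance of the Hopf Curve

Fix $W^E$. All modes then share the same $B$ and $D$, and

$$\frac H{1+\mu}=B+\mu+\frac{D\mu}{1+\mu}$$

is strictly increasing in $\mu>-1$. Since $\mu(r)$ decreases with $r$, the criterion shows that *if a real mode $r$ is stable or critical, then every smaller real mode is stable*.

When the spectrum of $L$ is real, its largest eigenvalue is $1$, and the corresponding factor is the single-node polynomial. The network is therefore stable below (2) and unstable above it.

The synchronous subspace is invariant under (1) and carries exactly the single-node dynamics. In particular, every single-node cycle is a network cycle, and an unstable one remains unstable. If the spectrum is real and the eigenvalue $1$ is simple, all other modes are stable at the threshold. A center manifold of the single node is then a center manifold of the network, so the two bifurcations coincide.

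The mean-field matrix has the simple eigenvalue $1$ and the eigenvalue $-1/(N-1)$ with multiplicity $N-1$. The argument therefore covers it, and covers the dual node at $N=2$. This proves (c).

Lastly, for real $r>0$,

$$B=\frac\kappa r\left(\frac{1-rsq}{\tau_1}-\mu(r)\right).$$

When $rsq<1$, Section 3.2 thus applies with the replacements listed in (d). At the threshold of a mode $r$, every smaller positive mode is still stable, so its own threshold is strictly higher. This proves (d). $\square$

## 5 Discussion

The proof rests on two identities. Identity (7) replaces the substitution of imaginary roots, the test of two branches, and the separate stability check for the dual node. It also gives transversality and the stability on both sides of the threshold, which a curve of imaginary roots does not give by itself. The bounds and the ordering of the curves, obtained earlier by Al-Darabsah et al. [2023], follow from three values of $H$ and one monotone expression. The coupling matrix need not be diagonalizable.

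Identity (9) replaces the formula for the Lyapunov coefficient and explains its sign. The slope of the logistic function is a concave quadratic in the activity. The linear term of this quadratic conserves $V$, while the square term dissipates it.

We make no claim of supercriticality for large $\theta$. We also do not claim that the threshold is inherited when the spectrum is complex; Al-Darabsah et al. [2023] find that Hopf curves can intersect in directed rings. The numerical observations of Nicola et al. [2018], and their approximation for unequal row sums, lie outside the theorem.

One side remark in Section 3.3 of their first arXiv version is also omitted, because it is incorrect. It states that the $(E,I)$ subsystem with a frozen weight cannot have complex eigenvalues. At the set point, that subsystem has discriminant $(1-\mu)^2-4B$. For $a=5$, $p=0.2$, $\tau_1=\theta=1$ and $W^E=1/s$, we have $\mu=0$ and $B\approx0.57$, so the discriminant is negative. Their Hopf curve does not depend on this remark.

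## Supplementary Material

### S1: The Two Conditions on the Sigmoid

This section is not used in the proof. It checks that the hypotheses of (a) do not weaken the original result.

**The condition $F>0$.** This holds for any sigmoid with $\phi^{-1}(p)\le0$. For the logistic function it holds for every $p$, because $\ln x<x$ gives

$$sq=(1-p)\ln\frac p{1-p}<p<1.$$

Suppose instead that $F\le0$, under the original assumption $\kappa<1$. Every allowed weight has $\mu<F\le0$, and hence $\mu+B=(1-\kappa)\mu+\kappa F<0$. Then either $\mu\le-1$ or $H<0$. By the criterion, the equilibrium is unstable at every allowed weight, and there is no threshold. The same argument, with the replacements in (d), applies to the condition $rsq<1$.

**The condition $x\phi'(x)\to0$.** This holds for the logistic function because $\phi'$ decays exponentially. It is also necessary for the limit in (a). At the threshold, $H=0$ gives

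$$\kappa F\le B=-\mu_+\Big(1+\frac D{1+\mu_+}\Big).$$

Since $D$ is bounded, $\mu_+\to0$ forces $\kappa\to0$, which is equivalent to $x\phi'(x)\to0$.
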